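\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Approximation Order of Laplacian Pyramids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of accuracy of the Laplacian pyramids algorithm of Rabin and Coifman, with Gaussian kernels and any bandwidth ratio $\mu>1$, on random samples from a compact manifold. Away from the boundary the algorithm never saturates: its interpolant has the optimal error, up to logarithms, on every H\"older class. At a boundary it always saturates. The saturation order in $L^q$ is $\alpha(\mu)+1/q$, where $\alpha(\mu)$ comes from the spectrum of an explicit operator on the half-line and does not depend on the manifold, its dimension, or the sampling density. We deduce the exact rate exponent of the algorithm for noisy data.
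\end{abstract}

\section{Introduction}
\label{sec-intro}

This paper determines how accurately the Laplacian pyramids (LP) algorithm of Rabin and Coifman \cite{rabin} recovers a smooth function from its samples. The algorithm takes a kernel average of the data, divides the bandwidth by a fixed number $\mu>1$, averages what is left over, and repeats. It solves no linear system and needs no knowledge of the set on which the data lie.

Leeb \cite{leeb} proved that LP converges to the data at the sample points. He also bounded the size of the extension by $C(\sigma_0/\delta)^{\log_\mu 2}$ times that of the data, where $\sigma_0$ is the first bandwidth and $\delta$ the smallest distance between samples. These results leave open whether the extension is close to the function that was sampled, and how the answer depends on $\mu$. We address both questions for $n$ random samples from a $d$-dimensional manifold with a continuous positive density.

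First, we show that LP has infinite order in the interior, for every $\mu$. Although each kernel reproduces only constants, the interpolant of a $C^s$ function has error $n^{-s/d}$, up to logarithms, for all $s$. No method based on $n$ values has a better exponent \cite{novak}. On a manifold without boundary, the stability constant is at most a power of $\log n$.

Second, we show that a boundary always limits the order, and we find the limit. The worst-case $L^q$ error over $C^s$, at a bandwidth $\sigma$ above the sampling scale, is
\begin{align*}
\sigma^{\min\{s,\ \alpha(\mu)+1/q\}+o(1)}.
\end{align*}
The exponent $\alpha(\mu)$ is finite and depends on $\mu$ alone. It tends to $1$ as $\mu\to\infty$, and to infinity as $\mu\to1$, which is where the bound of \cite{leeb} is weakest.

Third, we consider noisy data. In the presence of a boundary, LP stopped at the best level attains the minimax exponent in $L^2$ precisely when $s\le\alpha(\mu)+1/2$.

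The proofs rest on a rescaling. Near a boundary point, one level of LP followed by a magnification by $\mu$ is close to a fixed operator $T$. This operator has positive trace, and hence a nonzero eigenvalue. We show that its largest eigenvalue governs the algorithm on the samples, from above and from below.

The remainder of Section \ref{sec-intro} describes the algorithm, earlier work, and our notation. Section \ref{sec-analysis} states and proves the main theorems. Section \ref{sec-denoising} treats denoising, and Section \ref{sec-conclusion} lists what remains open.

\subsection{The Laplacian pyramids algorithm}

Let $\XX=\{x_1,\dots,x_n\}\subset\R^p$. We choose units so that the first bandwidth is $1$, and put $\sigma_\ell=\mu^{-\ell}$ and $G_\ell(y)=e^{-|y|^2/\sigma_\ell^2}$ for $\ell\in\mathbb Z$. The averaging operators are
\begin{align*}
P_\ell g(x)=\sum_{i=1}^n P_\ell(x,x_i)g(x_i),\qquad
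P_\ell(x,x_i)=\frac{G_\ell(x-x_i)}{\sum_{j}G_\ell(x-x_j)}.
\end{align*}
Starting from $f_{-1}=0$, LP forms $f_\ell=f_{\ell-1}+P_\ell(f-f_{\ell-1})$. The limit $f_\infty$ exists and interpolates $f$ on $\XX$ \cite{leeb}.

We regard $P_\ell$ as acting on functions on $\R^p$, and write
\begin{align*}
D_{k,\ell}=(I-P_{\ell-1})\cdots(I-P_k),\qquad D_{k,k}=I.
\end{align*}
The factorization in \cite{leeb} then reads $f-f_\ell=D_{0,\ell+1}f$. Telescoping from either end gives
\begin{align}
\label{eq-telescope}
I-D_{k,\ell}=\sum_{k\le j<\ell}P_jD_{k,j}=\sum_{k\le j<\ell}D_{j+1,\ell}P_j.
\end{align}

\subsection{Other kernel-based methods}

When $P_\ell$ is replaced by convolution on all of Euclidean space, the residuals can be computed by the Fourier transform, and their rapid decay was pointed out in \cite{fernandez}. Multilevel quasi-interpolation on uniform grids is studied in \cite{hubbert,franz}. These analyses rely on translation invariance. For a related scheme on scattered points, with subsampling at each level, Sharon, Sherbu Cohen and Wendland \cite{sharon} prove a rate comparable to that of a single level, observe faster convergence numerically, and ask for an explanation.

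With a fixed bandwidth, LP becomes $L_2$ boosting of the Nadaraya--Watson estimator \cite{dimarzio}. Park, Lee and Ha \cite{park} show that this attains the minimax rate for $C^s$ functions in the interior of an interval, provided the density has smoothness $s-1$. A boundary obstruction of the form ``fixed order plus $1/q$'' is known for surface splines \cite{johnson}, where the fixed order is an integer determined by the kernel.

Several of our tools come from other areas. Deriving estimates from a blow-up and a Liouville theorem is a standard method in elliptic regularity \cite{avellaneda,lsimon2}, and our lower bound adapts the growth alternative of \cite{lsimon1}. Computing traces of composition operators on holomorphic functions is familiar from dynamics \cite{ruelle}.

\subsection{Notation}

Let $M\subset\R^p$ be a compact, smooth, embedded manifold of dimension $d\ge1$, with smooth and possibly empty boundary. The case $d=p$ is allowed. Put $\Delta(x)=\min\{1,\dist(x,\partial M)\}$, so that $\Delta=1$ if there is no boundary. For $s>0$, $C^s$ is the space of functions on $\R^p$ whose derivatives up to order $\lceil s\rceil-1$ are bounded and H\"older with exponent $s-\lceil s\rceil+1$. By $C^0$ we mean the bounded functions.

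The points $x_i$ are drawn independently from a continuous positive density $\rho$ on $M$, and $\nu_n$ is their empirical measure. Set
\begin{align*}
h_n=(\log n)^3n^{-1/d},\qquad L=\min\{\ell:\sigma_\ell<h_n\}.
\end{align*}
Partition $M$ into cells of diameter at most $h_n/\log n$ and volume at least $c(h_n/\log n)^d$, using the Voronoi cells of a maximal separated set. We call $\XX$ \emph{regular} if $\delta\ge n^{-4}$ and the $\nu_n$-mass of every cell is within a factor $1\pm(\log n)^{-1/4}$ of its probability. By Chernoff's inequality and a union bound, $\XX$ is regular with probability $1-O(n^{-2})$.

All statements about samples are for regular $\XX$ and sufficiently large $n$. Constants, including the threshold for $n$, may depend on $M$, $\rho$, $\mu$ and the exponents in the statement, but not on the sample, the level, or the point of evaluation. A superscript, as in $P_\ell^\rho$ or $P_\ell^H$, means that the averages are taken with respect to $\rho$, or to Lebesgue measure on $H$, in place of $\nu_n$.

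\section{Analysis of LP: accuracy and saturation}
\label{sec-analysis}

We begin by defining the exponent. On the half-line, let
\begin{align*}
\gamma(t)=\frac{e^{-t^2}}{\sqrt\pi},\qquad
w(t)=\int_0^\infty\gamma(t-z)\,dz,\qquad
Pu(t)=\frac1{w(t)}\int_0^\infty\gamma(t-z)u(z)\,dz.
\end{align*}
With $Su(t)=u(t/\mu)$, the boundary operator is
\begin{align*}
T=S(I-P).
\end{align*}
Let $\Sigma=\{z\in\mathbb C:\dist(z,[0,\infty))<1/8\}$, and let $\HH$ be the Hilbert space of holomorphic functions with $\int_\Sigma|u(z)|^2e^{-2\re z}\,dA(z)<\infty$. We define $\alpha=\alpha(\mu)$ by
\begin{align*}
\mu^{-\alpha}=\text{the spectral radius of $T$ on $\HH$}.
\end{align*}

\begin{thm}
\label{thm-alpha}
For every $\mu>1$ the operator $T$ is of trace class, and
\begin{align*}
1-\log_\mu2<\alpha(\mu)<\infty.
\end{align*}
Moreover, $\alpha(\mu)=1+\log_\mu\big(\pi/2+O(1/\mu)\big)$ as $\mu\to\infty$, and $\alpha(\mu)\to\infty$ as $\mu\to1$.
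\end{thm}

Our main result says that the error of LP consists of a term of optimal size and a boundary layer of order $\alpha$.

\begin{thm}
\label{thm-main}
Let $\mu>1$.
\begin{enumerate}
\item[(i)] Let $s\ge0$, $r<\alpha$ and $N\ge0$. For all $f\in C^s$, all $x\in M$, and all levels with $\sigma_\ell\ge h_n$,
\begin{align*}
|f(x)-f_\ell(x)|\le C\|f\|_{C^s}\Big(\sigma_\ell^s+\sigma_\ell^r\min\{1,\sigma_\ell/\Delta(x)\}^N\Big).
\end{align*}
\item[(ii)] At all later levels, including $\ell=\infty$, the same bound holds with $h_n$ in place of $\sigma_\ell$ and an additional factor $(\log n)^{9d+1}$.
\item[(iii)] Suppose $\partial M\ne\emptyset$ and $r>\alpha$. There are a polynomial $f$ and a constant $c>0$ such that, for $1\le q\le\infty$ and all levels with $\sigma_\ell\ge h_n$,
\begin{align*}
\|f-f_\ell\|_{L^q(M)}\ge c\,\sigma_\ell^{r+1/q}.
\end{align*}
\end{enumerate}
\end{thm}

The case $s=0$ is a stability estimate. It gives $\|f_\infty\|_{L^\infty(M)}\le C(\log n)^{9d+1}\max_i|f(x_i)|$ whenever $\partial M=\emptyset$ or $\alpha>0$, and so for every $M$ when $\mu\ge2$. For $s>0$ we obtain the exact order.

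\begin{cor}
\label{cor-order}
Let $s>0$, $1\le q\le\infty$ and $\ep>0$. Put $\kappa=\min\{s,\alpha+1/q\}$ if $\partial M\neq\emptyset$, and $\kappa=s$ otherwise. For $\sigma_\ell\ge h_n$,
\begin{align*}
c\,\sigma_\ell^{\kappa+\ep}\le\sup_{\|f\|_{C^s}\le1}\|f-f_\ell\|_{L^q(M)}\le C\sigma_\ell^{\kappa-\ep}.
\end{align*}
The interpolant satisfies $\|f-f_\infty\|_{L^q(M)}\le Cn^{-\kappa/d+\ep}\|f\|_{C^s}$.
\end{cor}

Sections \ref{sec-spectrum} and \ref{sec-slow} prove Theorem \ref{thm-alpha}. Sections \ref{sec-liouville} to \ref{sec-lower} prove Theorem \ref{thm-main} and its corollary, and do not use Section \ref{sec-slow}.

\subsection{The spectrum of the boundary operator}
\label{sec-spectrum}

We will use Lidskii's theorem: the trace of a trace-class operator on a Hilbert space is the sum of its eigenvalues, counted with algebraic multiplicity \cite{bsimon}.

\begin{prop}
\label{prop-trace}
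The operator $T$ is of trace class on $\HH$, and
\begin{align*}
\tr T=\frac{\mu}{\mu-1}\left(1-\int_0^\infty\frac{\gamma(t)}{w(t/(\mu-1))}\,dt\right)>0.
\end{align*}
Consequently $T$ has a nonzero eigenvalue, and $\alpha<\infty$.
\end{prop}

\begin{proof}
On $2\Sigma$ we have $|w'|=|\gamma|<1$. Since $w\ge1/2$ on $[0,\infty)$, it follows that $|w|\ge1/4$ on $2\Sigma$. Thus $Pu$ is holomorphic there, with
\begin{align}
\label{eq-complex}
|Pu(z)|\le C\int_0^\infty e^{-(\re z-t)^2}|u(t)|\,dt,\qquad z\in2\Sigma.
\end{align}
The mean value inequality gives $\int_0^\infty|u(t)|^2e^{-2t}dt\le C\|u\|_\HH^2$, so $P$ is bounded on $\HH$ by Young's inequality.

For $a>1$, the mean value inequality also shows that evaluation at $z\in\Sigma/a$ has norm at most $C_ae^{\re z}$. The squared Hilbert--Schmidt norm of $u\mapsto u(\cdot/a)$ is therefore at most $C_a^2\int_\Sigma e^{-2(1-1/a)\re z}dA<\infty$. Taking $a=\sqrt\mu$ exhibits $S$ as the square of a Hilbert--Schmidt operator. Hence $S$ and $T$ are of trace class.

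Taylor expansion at $0$ shows that the eigenvalues of $S$ are $1,\mu^{-1},\mu^{-2},\dots$, each algebraically simple. So $\tr S=\mu/(\mu-1)$. Next,
\begin{align*}
SPu=\int_0^\infty u(t)\,p_t\,dt,\qquad p_t(z)=\frac{\gamma(z/\mu-t)}{w(z/\mu)}.
\end{align*}
The rank-one operator $u\mapsto u(t)p_t$ has trace $p_t(t)$ and trace norm at most $Ce^te^{-\mu t}$. Therefore $\tr SP=\int_0^\infty p_t(t)\,dt$, and a change of variable gives the formula. The trace is positive because $w>1/2$ on $(0,\infty)$ and $\int_0^\infty\gamma=1/2$.
\end{proof}

\begin{lem}
\label{lem-decay}
If $g\in\HH$ and $Tg=\lambda g$ with $\lambda\ne0$, then $|g^{(i)}(t)|\le C_i/(1+t)$ for $t\ge0$ and all $i\ge0$.
\end{lem}

\begin{proof}
By Cauchy's estimates, $g^{(i)}(t)=O(e^t)$. Integration by parts gives $(Pg)'=Pg'-(w'/w)(Pg-g(0))$, and all derivatives of $w'/w$ have Gaussian decay. Differentiating the eigenvalue equation therefore gives
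\begin{align}
\label{eq-derivative}
\lambda\mu^ig^{(i)}(\mu t)=(I-P)g^{(i)}(t)+O_i(e^{-t}).
\end{align}
Let $[u]_\ep=\sup_{t\ge0}(1+t)e^{-\ep t}|u(t)|$. The operator $P$ is bounded in these norms, uniformly for $0\le\ep\le2$. Hence
\begin{align*}
|\lambda|\mu^{i-1}[g^{(i)}]_{\ep/\mu}\le C[g^{(i)}]_\ep+C_i,
\end{align*}
with $C$ independent of $i$. For large $i$, iterating from $\ep=2$ shows that $[g^{(i)}]_0<\infty$. Since $[(I-P)u]_0\le C[u']_0$, equation \eqref{eq-derivative} passes this bound from $i$ to $i-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-alpha}, except for the limit $\mu\to1$]
Let $Z,Z'$ be independent with density $\gamma(t-\cdot)/w(t)$ on $[0,\infty)$. Then $(Pu)'(t)=\mathbb E[(Z-Z')(u(Z)-u(Z'))]$. For $u(z)=z$ we have $Pu=t+w'/(2w)$, so $\mathbb E(Z-Z')^2=1+\frac12(\log w)''(t)<1$ for $t\ge0$.

Let $g$ be an eigenfunction with $|\lambda|=\mu^{-\alpha}$. It is not constant, since $T1=0$. By Lemma \ref{lem-decay}, $|g'|$ attains its maximum $B>0$ at some point $\mu t$. Then $\mu|\lambda|B=|g'(t)-(Pg)'(t)|<2B$, which means that $\alpha>1-\log_\mu2$.

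Let $\Pi u=u-u(0)$. Since $T=T\Pi$, the operators $T$ and $\Pi T$ have the same nonzero spectrum. For $\mu\ge2$, Taylor's formula gives
\begin{align*}
|\mu\Pi Sv(z)-v'(0)z|\le C\mu^{-1}|z|^2e^{\re z/2}\|v\|_\HH,\qquad z\in\Sigma.
\end{align*}
So $\mu\Pi T$ is within $O(1/\mu)$ of the rank-one operator $u\mapsto((I-P)u)'(0)\,z$. The nonzero eigenvalue of the latter is $-\frac12(\log w)''(0)=2/\pi$, and it is simple. Hence $\mu^{1-\alpha}=2/\pi+O(1/\mu)$.
\end{proof}

\subsection{Slowly decreasing bandwidths}
\label{sec-slow}

In this section $\mu=e^{1/m}$ with $m\ge2$, and constants do not depend on $m$. We write $\|\cdot\|$ for the norm of $L^2(0,\infty)$ and $\langle\cdot,\cdot\rangle$ for the real part of its inner product. With $\hat v$ the unitary Fourier transform on $\R$, define
\begin{align*}
\|v\|_{(\sigma)}^2=\int_\R e^{\sigma^2\xi^2/4}|\hat v(\xi)|^2d\xi,\qquad
E_\sigma(u)=\inf_v\big(\|u-v\|+m^{-1/2}\|v\|_{(\sigma)}\big).
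\end{align*}
The next lemma shows that even a small decrease of $\sigma$ makes the seminorm $E_\sigma$ small.

\begin{lem}
\label{lem-gain}
Fix $r\ge1$, $0<\eta<1$, $\ep>0$ and numbers $B_0,B_1,\dots$, and put $\theta=1-e^{-\eta}$. Suppose that $\tau\ge e^\eta\sigma$, that $|\phi^{(i)}|\le B_i\tau^{-i}$ on $[-\tau,\infty)$ for all $i$, and that $\|v\|\le1$ and $\|v\|_{(\tau)}\le\sqrt m$. Then
\begin{align*}
E_\sigma(\phi v)\le\ep(\sigma/\tau)^{r+1}+C_\ep m^{-\theta/4},
\end{align*}
where $C_\ep$ depends only on the fixed quantities.
\end{lem}

\begin{proof}
By dilation we may take $\tau=1$. Let $Q\ge2$. By Cauchy--Schwarz, $|v^{(i)}|\le(C\sqrt i)^i\sqrt m$ for $i\ge1$, so the Taylor polynomial of degree $i-1$ approximates $v$ on $[-Q,Q]$ to within $(CQ/\sqrt i)^i\sqrt m$. Expansion in Legendre polynomials shows that the $L^2(-Q,0)$ norm of this polynomial is at most $C_0^i$ times its $L^2(0,Q)$ norm, with $C_0>1$ absolute. Taking $i=\lceil\log m/(4\log C_0)\rceil$ gives
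\begin{align}
\label{eq-continue}
\|v\|_{L^2(-Q,\infty)}\le C_Qm^{1/4}.
\end{align}

Fix an integer $N\ge(r+1)/\theta$. Multiplying by a smooth cutoff, we may assume that $\phi=0$ on $(-\infty,-1]$. Let $\tilde\phi$ be the convolution of $\phi$ with a mollifier at scale $\sigma/R$, $R\ge1$, whose Fourier transform is smooth, constant near $0$, and supported in $|\xi|\le R/\sigma$. Then
\begin{align*}
|\tilde\phi-\phi|\le C(\sigma/R)^N\ \text{ on }\R,\qquad|\tilde\phi|\le C(\sigma/Q)^N\ \text{ on }(-\infty,-Q].
\end{align*}
Put $u=\tilde\phi v$, and fix $R$ so that $\|\phi v-u\|\le\ep\sigma^{r+1}/2$. By \eqref{eq-continue},
\begin{align*}
\|u\|_{L^2(\R)}\le C_Qm^{1/4}+C(\sigma/Q)^N\sqrt m.
\end{align*}

Let $\sigma'=e^{\eta/2}\sigma$. Splitting $v$ into the frequency bands $i\le\sigma|\xi|<i+1$ gives
\begin{align*}
\|u\|_{(\sigma')}\le C\sqrt m\sum_{i\ge0}\exp\Big(\frac{e^\eta(i+1+R)^2-e^{2\eta}i^2}{8}\Big)=C_1\sqrt m,
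\end{align*}
where $C_1$ does not depend on $Q$. By H\"older's inequality, $\|u\|_{(\sigma)}\le\|u\|_{L^2(\R)}^\theta\|u\|_{(\sigma')}^{1-\theta}$. The lemma follows on taking $Q$ large.
\end{proof}

\begin{proof}[Proof that $\alpha(\mu)\to\infty$ as $\mu\to1$]
Suppose that $\alpha+1/2\le r$ for a fixed $r\ge1$ and arbitrarily large $m$. Take an eigenfunction $g$ with $|\lambda|=\mu^{-\alpha}$ and $\|g\|=1$, as Lemma \ref{lem-decay} permits. For $j\in\mathbb Z$ put
\begin{align*}
d_j=\lambda^jg(\cdot/\sigma_j),\qquad w_j=w(\cdot/\sigma_j),\qquad K_ju(t)=\frac1{\sigma_j}\int_0^\infty\gamma\Big(\frac{t-z}{\sigma_j}\Big)u(z)\,dz.
\end{align*}
Then $d_{j+1}=d_j-w_j^{-1}K_jd_j$. Since $\|d_j\|=\sigma_j^{\alpha+1/2}$, we have $\|d_j\|\le\sigma_j^r$ for $j\le0$ and $\|d_j\|\ge\sigma_j^r$ for $j\ge0$.

\emph{Step 1: energy.} Let $e_j=\langle w_jd_j,d_j\rangle$ and $b_j=\langle K_jd_j,d_j\rangle^{1/2}=\|K_jd_j\|_{(\sigma_j)}$. The operator $w_j^{-1}K_j$ is self-adjoint in $L^2(w_j\,dt)$, with spectrum in $[0,1]$. On the half-line, $1/2\le w_j\le1$ and $|w_{j+1}-w_j|\le C/m$. Hence $e_{j+1}\le(1+C/m)(e_j-b_j^2)$. Define
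\begin{align}
\label{eq-v}
v_{k,\ell}=\sum_{k\le j<\ell}K_jd_j=w_kd_k-w_\ell d_\ell+\sum_{k\le j<\ell}(w_{j+1}-w_j)d_{j+1},
\end{align}
where the second equality holds on the half-line. For $k\le\ell\le k+m$ we obtain
\begin{align}
\label{eq-energy}
\|d_\ell\|^2+\sum_{k\le j<\ell}b_j^2\le C\|d_k\|^2,\qquad
\|v_{k,\ell}\|+m^{-1/2}\|v_{k,\ell}\|_{(\sigma_\ell)}\le C\|d_k\|.
\end{align}

\emph{Step 2: later residuals are correlated with $d_0$.} The multipliers $e^{-\sigma_j^2\xi^2/4}$ increase with $j$, so $K_0$ and all the differences $K_j-K_{j-1}$ are positive semidefinite. The block matrix $(K_{\min\{j,\ell\}})_{0\le j,\ell<J}$ is therefore positive semidefinite. Testing it on $(d_0,\dots,d_{J-1})$ gives $\sum_{0\le\ell<J}(2\langle v_{0,\ell},d_\ell\rangle+b_\ell^2)\ge0$. For $J\le m$, \eqref{eq-v} and \eqref{eq-energy} now yield
\begin{align*}
\tfrac12e^{-2r}\le\frac1J\sum_{0\le\ell<J}e_\ell\le\frac1J\sum_{0\le\ell<J}\langle w_0d_0,d_\ell\rangle+C\Big(\frac Jm+\frac1J\Big).
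\end{align*}
Take $J=\lceil\sqrt\eta\,m\rceil$ with $\eta$ small, and let $E=E_{\exp(-2\eta)}(w_0d_0)$. For $\ell\ge2\eta m$ we have $|\langle w_0d_0,d_\ell\rangle|\le E(\|d_\ell\|+\sqrt m\,b_\ell)$, because $|\langle v,d_\ell\rangle|\le\|v\|_{(\sigma_\ell)}b_\ell$. Each earlier term is at most $C$. Thus, as $m\to\infty$,
\begin{align*}
\tfrac12e^{-2r}\le C\sqrt\eta+C\eta^{-1/4}E+o(1),
\end{align*}
with $C$ absolute. We will have a contradiction if $E\to0$ for each fixed $\eta$.

\emph{Step 3: $E$ tends to zero.} Let $\sigma=e^{-\eta}$. It suffices to show that $E_\sigma(d_0)\to0$, since Lemma \ref{lem-gain} can then be applied to $\phi=w_0$ and a near-minimizer $v$. Put $k_i=-i\lfloor m\rfloor$ and $\tau_i=\sigma_{k_i}$, and let $i_*$ be the first index with $\tau_{i_*}^r\ge m^{\theta/8}$. For $k=k_{i+1}$ and $\ell=k_i$, summation by parts gives
\begin{align*}
d_k-d_\ell=w_\ell^{-1}v_{k,\ell}+\sum_{k\le j<\ell}(w_j^{-1}-w_{j+1}^{-1})v_{k,j+1}.
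\end{align*}
The function $m(w_j^{-1}-w_{j+1}^{-1})$ is an average of dilates of $tw'(t)/w(t)^2$. So both it and $w_\ell^{-1}$ satisfy the hypothesis on $\phi$ in Lemma \ref{lem-gain} with $\tau=\tau_i$, uniformly in $m$. Using \eqref{eq-energy} and summing over $i$, we find for $k=k_{i_*}$ and any $\ep>0$ that
\begin{align*}
E_\sigma(d_k-d_0)\le C\sum_{0\le i<i_*}\tau_i^r\big(\ep\tau_i^{-r-1}+C_\ep m^{-\theta/4}\big)\le C\ep+C_\ep' m^{-\theta/8}.
\end{align*}

It remains to treat $d_k$, which satisfies $\|d_k\|\le Cm^{1/8}$. For $N\ge r+1$ we have $\|d_j^{(N)}\|\to0$ as $j\to-\infty$, and so
\begin{align*}
\|d_k^{(N)}\|\le\sum_{j<k}\|(w_j^{-1}K_jd_j)^{(N)}\|\le C_N\sum_{j<k}\sigma_j^{r-N}\le C_Nm\,\tau_{i_*}^{r-N}.
\end{align*}
This tends to zero for a large fixed $N$. Extend $d_k$ to $\R$ by higher-order reflection, which preserves each of these two bounds up to a constant, and keep only the frequencies $|\xi|\le1$. This gives $E_\sigma(d_k)\le C\|d_k^{(N)}\|+Cm^{-1/2}\|d_k\|\to0$.
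\end{proof}

\subsection{A Liouville theorem}
\label{sec-liouville}

Let $H$ be $\R^d$ or $[0,\infty)\times\R^{d-1}$. A \emph{solution of exponent $r$} is a sequence of smooth functions on $H$ with
\begin{align}
\label{eq-solution}
u_{j+1}=(I-P_j^H)u_j,\qquad|\partial^\beta u_j(y)|\le C_\beta\,\sigma_j^{r-|\beta|}e^{|y|/\sigma_j}\quad\text{for all }\beta.
\end{align}
It is \emph{ancient} if it is indexed by $j\le0$, and \emph{eternal} if it is indexed by $j\in\mathbb Z$.

\begin{prop}
\label{prop-liouville}
A solution of exponent $r$ is zero in each of the following cases:
\begin{enumerate}
\item[(a)] it is ancient and $H=\R^d$;
\item[(b)] it is ancient, $H$ is the half-space, and $r<\alpha$;
\item[(c)] it is eternal, $H$ is the half-space, $r<\alpha+1$, and $T$ has no eigenvalue of modulus $\mu^{-r}$.
\end{enumerate}
\end{prop}

\begin{proof}
One step multiplies $\sup_y|u_j(y)|e^{-|y|/\sigma_j}$ by at most a constant $C_0$. Starting from $j\to-\infty$, we see that every solution with $C_0\mu^r<1$ is zero. A derivative in a direction in which $H$ is translation invariant commutes with $P_j^H$ and lowers the exponent by one. By induction on $r$ in unit steps, we may assume that all such derivatives vanish; in case (c) this follows from (b). In case (a) each $u_j$ is then constant, so $u_{j+1}=0$.

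In the other cases, put $U_j(t)=u_j(\sigma_jt,0)$, so that $U_{j+1}=SU_j-SPU_j$ on $[0,\infty)$. Fix a positive integer $N>r$. Iterating backwards and using \eqref{eq-solution},
\begin{align*}
U_j^{(N)}(t)=-\sum_{i\ge1}\mu^{-iN}(PU_{j-i})^{(N)}(t/\mu^i).
\end{align*}
By \eqref{eq-complex} and Cauchy's estimates, the series converges on $\Sigma$ and is bounded by $C\sigma_j^re^{\re z/\mu}$. The lower derivatives of $U_j$ at $0$ are $O(\sigma_j^r)$. Hence
\begin{align*}
U_j\in\HH,\qquad\|U_j\|_\HH\le C\mu^{-rj},\qquad U_{j+1}=TU_j.
\end{align*}
Split $\HH$ into the spectral subspaces of $T$ inside and outside the circle of radius $\mu^{-r}$. On the first, $U_j=T^iU_{j-i}\to0$ as $i\to\infty$. The second is trivial in case (b), and in case (c) we have $U_j=T^{-i}U_{j+i}\to0$ on it.
\end{proof}

\subsection{Limits of rescaled residuals}

We now return to the samples. For $x\in M$, define the local norm
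\begin{align*}
\|g\|_{x,j}=\sup_{y\in M}|g(y)|e^{-|y-x|/\sigma_j}.
\end{align*}
Regularity gives $ct^d\le\nu_n(B(y,t))\le Ct^d$ for $y\in M$ and $2h_n/\log n\le t\le1$. For $\sigma_j$ in this range and $y\in M$, the quotient rule gives
\begin{align}
\label{eq-kernel}
|\partial_y^\beta P_j(y,x_i)|&\le C_\beta\,n^{-1}\sigma_j^{-d-|\beta|}e^{-2|y-x_i|/\sigma_j},\\
\label{eq-smooth}
|\partial^\beta P_jg(y)|&\le C_\beta\,\sigma_j^{-|\beta|}e^{|y-x|/\sigma_j}\|g\|_{x,j}.
\end{align}
In particular,
\begin{align}
\label{eq-step}
\|(I-P_j)g\|_{x,j+1}\le\|(I-P_j)g\|_{x,j}\le C\|g\|_{x,j}.
\end{align}
For any fixed $J$, these bounds hold for $0\le j\le L+J$ once $n$ is large.

Fix positive constants $K_\beta$. A smooth function $\psi$ on $\R^p$ is \emph{$J$-admissible at $(x,k)$} if
\begin{align*}
|\partial^\beta\psi(y)|\le K_\beta\,\sigma_k^{-|\beta|}e^{|y-x|/\sigma_k},\qquad y\in M,\ |\beta|\le J.
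\end{align*}
It is \emph{admissible} if this holds for every $J$.

\begin{lem}
\label{lem-limit}
Fix $r$ and $K$. For each $b=1,2,\dots$, suppose we are given a regular sample of size $n\ge b$, a point $x\in M$, levels $0\le k<\ell\le L$, and a function $\psi$ that is $b$-admissible at $(x,k)$. Put $d_j=D_{k,j}\psi$ and $a=\|d_\ell\|_{x,\ell}$. Assume that $\ell-k\to\infty$, and that
\begin{align}
\label{eq-history}
1\le Ka(\sigma_k/\sigma_\ell)^r,\qquad\|d_j\|_{x,j}\le Ka(\sigma_j/\sigma_\ell)^r\quad(k\le j\le\ell).
\end{align}
Then along a subsequence the functions $d_{\ell+j}/a$, in local coordinates magnified by $1/\sigma_\ell$, converge locally uniformly to an ancient solution of exponent $r$ with $u_0\ne0$. Its domain is $\R^d$ if $\Delta(x)/\sigma_\ell\to\infty$, and the half-space if $\Delta(x)/\sigma_\ell$ is bounded. If $x\in\partial M$ and \eqref{eq-history} holds for $k\le j\le\ell+b$, the solution is eternal.
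\end{lem}

\begin{proof}
Write $t=\sigma_\ell$, which tends to $0$. We may assume that $x\to x_\infty$ and that one of the two cases holds. Parametrize $M$ near $x_\infty$ by a map $\Psi$ on a ball or half-ball, with $\Psi(0)=x_\infty$ and $D\Psi(0)$ an isometry. Let $y_0$ be $\Psi^{-1}(x)$ in the first case, and its projection to the flat boundary in the second. Put $\Psi_b(y)=\Psi(y_0+ty)$. Along a subsequence, locally uniformly on $H$,
\begin{align*}
|\Psi_b(y)-\Psi_b(y')|/t\to|y-y'|,\qquad|\Psi_b(y)-x|/t\to|y-y_*|
\end{align*}
for some $y_*\in H$. If $x\in\partial M$, then $y_*=0$.

Let $g_j=d_{\ell+j}\circ\Psi_b/a$. We claim that, for fixed $j$ and $\beta$, on any fixed compact set and for large $b$,
\begin{align*}
|\partial^\beta g_j(y)|\le C_\beta\,\sigma_j^{r-|\beta|}e^{|y-y_*|/\sigma_j},
\end{align*}
with $C_\beta$ independent of $j$ and of the compact set. For $\beta=0$ this follows from \eqref{eq-history}. For $|\beta|>\max\{r,0\}$, write $d_{\ell+j}=\psi-\sum_{k-\ell\le i<j}P_{\ell+i}d_{\ell+i}$. By \eqref{eq-smooth}, \eqref{eq-history} and the chain rule, the term with index $i$ contributes at most $C_\beta\sigma_i^{r-|\beta|}$ times the exponential. The function $\psi$ contributes the same with $i=k-\ell$, and the geometric series sums to the claimed bound. The remaining derivatives follow by interpolation on cubes of side $\sigma_j$.

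By Arzel\`a--Ascoli and a diagonal argument, $g_j\to u_j$ with all derivatives on compact sets. The limits satisfy the bounds in \eqref{eq-solution}, since $y_*$ affects only the constants when $j\le0$.

The cells have diameter $o(t)$, so the pullback of $t^{-d}\nu_n$ by $\Psi_b$ converges vaguely to $\rho(x_\infty)\,dy$ on $H$. By \eqref{eq-kernel}, the contribution to the averages from samples farther than $Rt$ from $x$ tends to zero as $R\to\infty$, uniformly in $b$. Hence $u_{j+1}=(I-P_j^H)u_j$.

Finally, \eqref{eq-step} gives $|d_\ell(y)|\le Ca\,e^{|y-x|/(\mu t)}$. The supremum defining $a$ is therefore attained within distance $Ct$ of $x$, and so $u_0\ne0$.
\end{proof}

\subsection{Accuracy of LP}

Fix $r<\alpha$ and $N\ge0$, and put $\omega_j=\sigma_j^r\min\{1,\sigma_j/\Delta(x)\}^N$.

\begin{prop}
\label{prop-decay}
If $\psi$ is admissible at $(x,k)$ and $0\le k\le\ell\le L$, then $\|D_{k,\ell}\psi\|_{x,\ell}\le C\omega_\ell/\omega_k$.
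\end{prop}

\begin{proof}
Otherwise, for each $b$ there is an example with $n\ge b$ in which $\|D_{k,\ell}\psi\|_{x,\ell}\,\omega_k/\omega_\ell>b$. Take the first such $\ell$. By \eqref{eq-step}, $\ell-k\to\infty$. In the notation of Lemma \ref{lem-limit}, we have $1\le a\omega_k/\omega_\ell$, and $\|d_j\|_{x,j}\le a\omega_j/\omega_\ell$ for $k\le j\le\ell$.

If $\Delta(x)/\sigma_\ell$ is bounded along a subsequence, then $\omega_j/\omega_\ell\le K(\sigma_j/\sigma_\ell)^r$ there, and the lemma contradicts Proposition \ref{prop-liouville}(b). If it tends to infinity, we use $\omega_j/\omega_\ell\le(\sigma_j/\sigma_\ell)^{r+N}$, and the lemma contradicts Proposition \ref{prop-liouville}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(i)]
Increasing $r$ and $N$ slightly, we may assume that $s\notin\{r,r+N\}$. Let $\|f\|_{C^s}\le1$, and let $F$ be the Taylor polynomial of $f$ at $x$ of degree $\lceil s\rceil-1$, with $F=0$ if $s=0$. Then $\|f-F\|_{x,k}\le C\sigma_k^s$ for $k\geq 0$. By \eqref{eq-telescope},
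\begin{align*}
D_{0,\ell}f=D_{0,\ell}F+(f-F)-\sum_{0\le k<\ell}D_{k+1,\ell}P_k(f-F).
\end{align*}
For suitable constants $K_\beta$, the polynomial $F$ is admissible at $(x,0)$, and by \eqref{eq-smooth} the function $\sigma_k^{-s}P_k(f-F)$ is admissible at $(x,k+1)$. Proposition \ref{prop-decay} gives, for $\ell\le L$,
\begin{align}
\label{eq-upper}
\|D_{0,\ell}f\|_{x,\ell}\le C\omega_\ell\sum_{k=0}^\ell\frac{\sigma_k^s}{\omega_k}\le C(\sigma_\ell^s+\omega_\ell).
\end{align}
For the last inequality, note that $\sigma_k^s/\omega_k=\max\{\sigma_k^{s-r},\Delta(x)^N\sigma_k^{s-r-N}\}$ is the maximum of two nonconstant geometric sequences. Its sum is thus bounded by a constant times its two end terms. Since $f-f_\ell=D_{0,\ell+1}f$, this proves (i).
\end{proof}

\subsection{Stability below the sampling scale}

Beyond level $L$ the sample ceases to resemble a continuum. We use instead that the row sums of the kernel matrices decrease with the level. Theorem \ref{thm-main}(ii) follows by applying the next proposition to $g=D_{0,L}f$ and using \eqref{eq-upper}.

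\begin{prop}
For all $\ell\ge L$ and $x\in M$, we have $|D_{L,\ell}g(x)|\le C(\log n)^{9d+1}\|g\|_{x,L}$.
\end{prop}

\begin{proof}
Let $\|g\|_{x,L}=1$, $g_j=D_{L,j}g$, $h=\sigma_L$ and $V=(\log n)^{3d}$. The letters $z,z'$ denote samples. By regularity, $\sum_ze^{-|z-y|/h}\le CV$ for $y\in M$. For $j\ge L$ put
\begin{align*}
W_j(z)=\sum_{z'}G_j(z-z'),\qquad|u|_j^2=\sum_zW_j(z)u(z)^2,\qquad\chi(z)=e^{-2|z-x|/h}.
\end{align*}
Then $1\le W_{j+1}\le W_j\le CV$. The operator $P_j$ is self-adjoint for $|\cdot|_j$ with spectrum in $[0,1]$, so $I-P_j$ is a contraction.

The entries of $P_j-\chi P_j\chi^{-1}$ are bounded by $C(\sigma_j/h)e^{-|z-z'|/\sigma_j}/W_j(z)$. As in the covering argument of \cite{devroye}, the sum of $1/W_j$ over the samples in a cube of diameter $\sigma_j$ is at most $e$. Hence $\sum_{z'}e^{-|z-z'|/\sigma_j}/W_j(z')\le C$. Apply Schur's test, with test vector $W_j^{-1/2}$, to the symmetric matrix $e^{-|z-z'|/\sigma_j}(W_j(z)W_j(z'))^{-1/2}$. It shows that $P_j-\chi P_j\chi^{-1}$ has norm at most $C\sigma_j/h$ for $|\cdot|_j$. Consequently
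\begin{align*}
|\chi g_{j+1}|_{j+1}\le|\chi g_{j+1}|_j\le(1+C\sigma_j/h)|\chi g_j|_j.
\end{align*}
The product of these factors is bounded and $|\chi g|_L\le CV$, so $|g_j|\le CV/\chi$ on $\XX$ for all $j\ge L$. One further step gives
\begin{align*}
|g_{j+1}(z)|\le\sum_{z'\ne z}G_j(z-z')|g_j(z)-g_j(z')|\le CV^2e^{-\delta^2/(2\sigma_j^2)}/\chi(z).
\end{align*}

Some sample lies within $h$ of $x$, so $P_j(x,z)\le e^{-3|z-x|^2/(4h^2)}$ when $|z-x|\ge2h$. Thus $\sum_zP_j(x,z)/\chi(z)\le CV$. Since $\delta\ge n^{-4}$,
\begin{align*}
\sum_{j\ge L}|P_jg_j(x)|\le CV^3\Big(1+\sum_{j\ge L}e^{-\delta^2/(2\sigma_j^2)}\Big)\le CV^3\log n.
\end{align*}
The result now follows from \eqref{eq-telescope}.
\end{proof}

\subsection{Saturation of LP}
\label{sec-lower}

We construct a function whose residual at one level resembles a leading eigenfunction of $T$. We then show that neither curvature nor sampling can remove this component at later levels.

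\begin{proof}[Proof of Theorem \ref{thm-main}(iii)]
Since $T$ is compact, we may decrease $r$ so that $\alpha<r<\alpha+1$ and no eigenvalue has modulus $\mu^{-r}$. Let $g\ne0$ be the real part, on $[0,\infty)$, of an eigenfunction with $|\lambda|=\mu^{-\alpha}$. It lies in a real invariant subspace of dimension one or two on which $\mu^\alpha T$ is conjugate to an isometry. Hence
\begin{align*}
R_j^*=\mu^{rj}\sup_{t\ge0}|T^jg(t)|e^{-t}\to\infty.
\end{align*}
Extend $g$ smoothly to $\R$ so that it vanishes on $(-\infty,-1]$. Fix $x_*\in\partial M$, let $\mathbf n$ be the inward unit conormal there, and put
\begin{align*}
\psi_k(y)=g\big(\mathbf n\cdot(y-x_*)/\sigma_k\big).
\end{align*}
Choose the constants $K_\beta$ so that every $\psi_k$ is admissible at $(x_*,k)$ with constants $K_\beta/2$.

\emph{Step 1: records persist.} Given $x\in\partial M$, $k$ and $\psi$, let
\begin{align*}
R_\ell=(\sigma_k/\sigma_\ell)^r\|D_{k,\ell}\psi\|_{x,\ell}.
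\end{align*}
Call $\ell$ a \emph{record} if $R_\ell\ge\max\{1,R_k,\dots,R_{\ell-1}\}$. There is an integer $J$ with the following property: if $n\ge J$ and $\psi$ is $J$-admissible at $(x,k)$, then every record $\ell\in[k+J,L]$ is followed by another in $(\ell,\ell+J]$. Indeed, counterexamples for $J=b$ would satisfy \eqref{eq-history} with $K=1$ up to level $\ell+b$. Lemma \ref{lem-limit} would give a nonzero eternal solution, contrary to Proposition \ref{prop-liouville}(c).

\emph{Step 2: a first record.} Choose $j_0\ge J$ with $R_{j_0}^*>\max\{1,K_0,R_1^*,\dots,R_{j_0-1}^*\}$. Use coordinates at $x_*$ magnified by $1/\sigma_k$. As in the proof of Lemma \ref{lem-limit}, for fixed $j$ the functions $D^\rho_{k,k+j}\psi_k$ converge locally uniformly to $(T^jg)(y_1/\sigma_j)$ as $k\to\infty$. They are also bounded in the norm $\|\cdot\|_{x_*,k}$, so
\begin{align*}
\mu^{rj}\|D^\rho_{k,k+j}\psi_k\|_{x_*,k+j}\to R_j^*,\qquad j\ge1.
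\end{align*}
Fix $k$ so large that $k+j_0$ is a record, with strict inequality, for $\psi_k$, $x_*$ and the operators $P_j^\rho$.

\emph{Step 3: the choice of $f$.} Each $P_j^\rho$ is compact on $C(M)$ and has a positive kernel. By the maximum principle, the null space of $I-P_j^\rho$ consists of the constants, and its range contains no nonzero constant. By the Fredholm alternative, for every smooth $v$ there are $u\in C(M)$ and a constant $c_0$ with $u=v+c_0+P_j^\rho u$. This formula extends $u$ smoothly to $\R^p$. Repeating the construction $k$ times gives a smooth $f$ and a constant $c_1$ with $D^\rho_{0,k}f=\psi_k+c_1$.

Replace $f$ by a polynomial that approximates it closely, with $J$ derivatives, on a ball containing $M$. The measures $\nu_n$ converge weakly to $\rho$, uniformly over regular samples, and Step 2 involves only finitely many levels. So there is a neighborhood $\Gamma$ of $x_*$ in $\partial M$ such that, for large $n$ and all $x\in\Gamma$, the function $\psi=D_{0,k}f-c_1$ is $J$-admissible at $(x,k)$ and has a record at $k+j_0$. For $\ell>k$ we have $D_{k,\ell}\psi=D_{0,\ell}f$, which we denote by $d_\ell$.

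\emph{Step 4: the lower bound.} Let $x\in\Gamma$ and $k+j_0\le\ell\le L$. By Step 1 there is a record in $[\ell,\ell+J]$. By \eqref{eq-step}, it follows that \eqref{eq-history} holds at $\ell$ with a fixed $K$. For $n$ and $\ell$ large this implies
\begin{align}
\label{eq-mass}
\sigma_\ell^{-d}\int_M|d_\ell(y)|e^{-|y-x|/\sigma_\ell}\,dy\ge c\|d_\ell\|_{x,\ell}\ge c'\sigma_\ell^r.
\end{align}
The second inequality is part of \eqref{eq-history}. If the first failed for every $c$, Fatou's lemma would force $u_0=0$ in Lemma \ref{lem-limit}.

Integrate \eqref{eq-mass} over $\Gamma$, using counting measure if $d=1$. We have $\int_\Gamma e^{-|y-x|/\sigma_\ell}dx\le C\sigma_\ell^{d-1}e^{-\Delta(y)/(2\sigma_\ell)}$, so H\"older's inequality gives
\begin{align*}
c\,\sigma_\ell^r\le\sigma_\ell^{-1}\int_M|d_\ell|\,e^{-\Delta/(2\sigma_\ell)}\le C\sigma_\ell^{-1/q}\|d_\ell\|_{L^q(M)}.
\end{align*}
Finally, one step of LP is bounded on $L^\infty(M)$, so the residuals at the finitely many earlier levels are bounded below in the supremum norm. Their gradients are bounded by \eqref{eq-smooth}, so they are bounded below in $L^1(M)$ as well.
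\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-order}]
The upper bounds follow from (i) and (ii) with $N$ large, since $\min\{1,\sigma/\Delta\}^2$ has $L^q$ norm $O(\sigma^{1/q})$. In view of (iii), it remains to prove a lower bound $c\sigma_\ell^s$.

Fix an interior coordinate cube, and a function $\xi\in C_c^\infty(\R^p)$ that equals the first coordinate on it. Let $f=t^s\cos(\xi/t)$ with $t=\eta\sigma_\ell$, so that $\|f\|_{C^s}\le C$. For $x$ in the cube, \eqref{eq-upper} with $s=0$ gives $\|D_{0,k}f\|_{x,k}\le Ct^s$. By \eqref{eq-telescope} and \eqref{eq-smooth}, $|\nabla f_\ell|\le Ct^s/\sigma_\ell$ there. Thus $f_\ell$ varies by at most $C\eta t^s$ over a period of $f$. For a small fixed $\eta$, this gives $\|f-f_\ell\|_{L^1(M)}\ge ct^s$.
\end{proof}

\subsection{Example: halving the bandwidth}

For the customary choice $\mu=2$, Proposition \ref{prop-trace} gives $\tr T=2-2\log2$, and Theorem \ref{thm-alpha} gives $0<\alpha(2)<\infty$.

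A Taylor truncation indicates the size of the exponent. With $\varphi=w'/(2w)$, we have $(I-P)t=-\varphi$ and $(I-P)t^2=-\frac12-t\varphi$. Keeping only the coefficients of $t$ and $t^2$, the matrix of $T$ is
\begin{align*}
\begin{pmatrix}1/\pi&-1/(2\sqrt\pi)\\-(4-\pi)/(4\pi^{3/2})&1/(2\pi)\end{pmatrix}.
\end{align*}
Its larger eigenvalue is $(3+\sqrt{9-2\pi})/(4\pi)\approx0.370$, which suggests that $\alpha(2)\approx1.43$. We have not bounded the truncation error, and no proof uses this value.

\section{Laplacian pyramids and denoising}
\label{sec-denoising}

Suppose now that we observe $y_i=f(x_i)+\ep_i$. Given $\XX$, the errors are uncorrelated with mean zero and variance one. As proposed in \cite{fernandez}, LP is stopped at some level. Let $A_\ell=I-D_{0,\ell+1}$, so that the estimate is $A_\ell y(x)=\sum_iA_\ell(x,x_i)y_i$.

\begin{thm}
Let $s>0$, and let $\kappa$ be as in Corollary \ref{cor-order} with $q=2$. Assume that $\kappa>0$, as is always the case when $\mu\ge2$ or $\partial M=\emptyset$. Then
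\begin{align*}
\inf_{0\le\ell\le\infty}\ \sup_{\|f\|_{C^s}\le1}\mathbb E\big[\|A_\ell y-f\|_{L^2(M)}^2\,\big|\,\XX\big]=n^{-2\kappa/(2\kappa+d)+o(1)}.
\end{align*}
\end{thm}

The minimax exponent is $2s/(2s+d)$ \cite{stone}. So LP attains it for every $s$ when there is no boundary, and otherwise exactly when $s\le\alpha(\mu)+1/2$.

\begin{proof}
The risk is $\|f-f_\ell\|_{L^2}^2+\|v_\ell\|_{L^2}^2$, where $v_\ell(x)^2=\sum_iA_\ell(x,x_i)^2$.

For the upper bound, let $u$ be a unit vector in $\R^n$. By \eqref{eq-kernel} and Cauchy--Schwarz, $(n\sigma_k^d)^{1/2}P_ku$ is admissible at $(x,k+1)$. Apply \eqref{eq-telescope} and Proposition \ref{prop-decay}, and sum as in \eqref{eq-upper} with $-d/2$ in place of $s$. Taking the supremum over $u$ gives
\begin{align*}
v_\ell(x)\le Cn^{-1/2}(\sigma_\ell^{-d/2}+\omega_\ell),\qquad\sigma_\ell\ge h_n.
\end{align*}
For suitable $r$ and $N$, both $\omega_\ell$ and $f-f_\ell$ have $L^2$ norm $O(\sigma_\ell^{\kappa-\ep})$. The upper bound follows by choosing $\sigma_\ell$ comparable to $n^{-1/(2\kappa+d)}$.

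For the lower bound, let $x$ lie in a fixed interior ball and put $t=\max\{\sigma_\ell,h_n\}(\log n)^{9d+2}$. If $t\le1$, apply Theorem \ref{thm-main} with $s=1$ to $\phi=(1-|\cdot-x|/t)_+$. It gives $A_\ell\phi(x)\ge1/2$. At most $Cnt^d$ samples lie in the support of $\phi$, so $v_\ell(x)^2\ge c/(nt^d)$. If $t>1$, the same bound follows from $\sum_iA_\ell(x,x_i)=1$.

The risk is thus at least $n^{-o(1)}$ when $\sigma_\ell<h_n$. At the other levels, Corollary \ref{cor-order} bounds the worst-case risk below by $c\sigma_\ell^{2\kappa+2\ep}+n^{-1-o(1)}\sigma_\ell^{-d}$. Minimizing over $\sigma_\ell$ and letting $\ep\to0$ completes the proof.
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

On a smooth manifold with a continuous positive sampling density, only the boundary limits the order of Gaussian Laplacian pyramids. The limit is set by the leading eigenvalue of one operator on the half-line. It is finite for every bandwidth ratio, and can be made as large as desired by taking the ratio close to $1$.

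Three questions remain. For exact data, our lower bound covers all levels down to the sampling scale $h_n$, while for the final interpolant we have proved only the upper bound. We have shown that $\alpha(\mu)>0$ for $\mu\ge2$ and for $\mu$ near $1$, but not for every ratio in between. Finally, the constants obtained by compactness are not explicit, and it would be useful to know how they grow with the dimension.

\end{document}
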